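# Stochastic Searching on the Line with Diminishing Jumps: A Half-Exponential Law and Its Consequences for Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a learning mechanism that seeks a point on a line. At each step it is told which way to move, and the advice is independently correct with a known probability $p\in(1/2,1)$. Oommen treated this problem with jumps of a fixed size and left open how fast diminishing jumps can be. We answer this for the worst-case mean error of the current position, required to be small at all times. Let $C=(p-\tfrac12)\ln\frac{p}{1-p}$, and let $F$ be a rate satisfying a mild regularity condition. An error of $O(1/F(n))$ is attainable if $F(F(x))\le e^{cx}$ eventually for some $c<C$. It is unattainable, however the jumps adapt to the advice, if $F(F(x))\ge e^{cx}$ eventually for some $c>C$. The optimal speed is thus *half-exponential*.

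The same law holds, with the constant determined within a factor of two, for stochastic subgradient methods with nonincreasing steps on sharp convex problems with a unique minimizer and bounded stochastic subgradients. On these problems, a rule that may also double its step converges geometrically in the mean. We also find the asymptotically exact cost of steps fixed in advance, for a given accuracy and a small failure probability.

## I. INTRODUCTION

Picture a robot that must find an unknown point of a line. At every step it asks an Environment whether to go left or right, and the answer is correct only with probability $p>1/2$. This is the Stochastic Point Location Problem, introduced by Oommen [1] as a noisy counterpart of the search problems of [2]. His scheme follows the advice on a grid, so a coarse grid makes it inaccurate and a fine grid makes it slow. He ended with an open problem: what can be gained from successively diminishing jumps, as used in stochastic approximation? He expected such schemes to be much faster, and very hard to analyze.

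Diminishing jumps include the Robbins–Monro procedure [3], Kesten's rule [4], and the common practice of cutting a learning rate when progress stalls. For the present problem, the best all-time bound on the mean error that we know for such schemes is $O(1/n)$ [5,6]. Geometric decay reaches a prescribed accuracy with prescribed confidence much sooner [6,7,8], but it can freeze at a wrong point. Methods that search by intervals or trees are also fast [9,11,12]. In particular, probabilistic bisection, whose jumps may grow, has geometrically decreasing mean error [10]. The range between $1/n$ and $e^{-cn}$ has, to our knowledge, remained open for diminishing jumps.

We show that the answer is a functional square root of the exponential, and we find the exact constant (Theorems I and II). The best mean error at time $n$ is $1/F(n)$, where $F(F(n))\approx e^{Cn}$. It decreases faster than every $e^{-(\ln n)^r}$ and more slowly than every $e^{-n^\alpha}$, $\alpha>0$. This concerns the position of the robot itself, with no stopping time announced in advance. That knowledge of the stopping time can matter was observed for least squares in [13].

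The composition arises as follows. A robot that stays within $1/F(n)$ of the target around time $n$ must have reduced its jumps to about that size. With probability about $e^{-Cn}$, the first $n$ answers imitate a wrong target. The robot then needs about $F(n)$ steps to walk back, so its mean error at time $F(n)$ is at least about $e^{-Cn}$. We prove that nothing else limits the speed. An optimal scheme runs Oommen's walk and halves the grid whenever one edge has been traversed often enough.

Oommen's motive was the choice of the step parameter in optimization, for which he recommended a rule in the spirit of RPROP [14] that raises the parameter as well as lowering it. Our results support this advice. For sharp problems with a unique minimizer and bounded observations, nonincreasing steps are half-exponential in every dimension (Theorem III). A rule that halves and doubles converges geometrically (Theorem IV). It needs $O(\ln\frac1\varepsilon+\ln\frac1\delta)$ observations for accuracy $\varepsilon$ and confidence $1-\delta$. The bound of [8], proved under weaker assumptions, is $O(\ln\frac1\varepsilon\cdot\ln\frac{\ln(1/\varepsilon)}\delta)$. Theorem V shows that this larger order is unavoidable for steps fixed in advance, and gives its exact constant.

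Several ingredients are borrowed. Reducing the step upon oscillation is Kesten's idea [4], and tests based on displacement appear in [15]. Correcting mistakes by a biased walk over scales goes back to [16], and is used for step sizes in [17]. Multiplicative rules under noise were studied in [18], where the limit may miss the root. The mechanism of a rare burst of noise followed by an exponentially long repair resembles the Jacobs–Berlekamp bound for sequential decoding [19]. Half-exponential functions are classical [20].

## II. POINT LOCATION WITH DIMINISHING JUMPS

Fix $p\in(1/2,1)$ and put
$$q=1-p,\qquad \gamma=p-q,\qquad C=\frac\gamma2\ln\frac pq .$$
The target is $\lambda\in[0,1]$, and the mechanism moves on the real line from $X_0=1/2$. Let $\xi_1,\xi_2,\dots$ be independent signs, each equal to $+1$ with probability $p$. The $n$th answer is $Y_n=\xi_n$ if $X_{n-1}<\lambda$, and $Y_n=-\xi_n$ otherwise. A *scheme* computes $X_n$ from $Y_1,\dots,Y_n$ and, if it wishes, a private random seed.

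A scheme is *diminishing* if $|X_n-X_{n-1}|$ is nonincreasing in $n$. Our lower bound covers a wider class. Call a scheme *nearly diminishing* if, for some constant $B\ge0$,
$$|X_t-X_{t-1}|\le (n+1)^B\,|X_n-X_{n-1}|\quad\text{whenever } t>n \text{ and } X_n\ne X_{n-1}. \tag{1}$$
Such a scheme may stand still to repeat a question. It may also apply nonincreasing steps to the averages of batches of answers of any size.

A scheme *attains* the rate $F$ if $\sup_\lambda E_\lambda|X_n-\lambda|=O(1/F(n))$ as $n\to\infty$. A function $F:[0,\infty)\to(0,\infty)$ is *regular* if it is continuous and strictly increasing, $\ln F$ is concave, and for every $\theta>1$ we have $F(\theta x)\ge xF(x)$ for all large $x$. For example, $e^{x^\alpha}$ is regular for $0<\alpha\le1$. For regular $F$, every $\theta>1$ and every $r$,
$$F(\theta x)\ge x^rF(x)\ \text{ for large } x,\qquad\text{and}\qquad \frac{\ln F(x)}{(\ln x)^2}\to\infty. \tag{2}$$
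The first statement follows by applying the definition repeatedly with a root of $\theta$. The second follows by applying the first along the powers of 2.

Suppose $F$ is regular and $F(F(x))\le e^{cx}$ for large $x$, where $0<c<C$. Choose $\theta\in(1,2)$ with $c\theta^4<C$. Define $T_k$ for $k\ge 0$ and $m_k$ for $k\ge1$ by
$$F(\theta^3T_k)=2^kF(0),\qquad m_k=T_k-T_{k-1}. \tag{3}$$
The numbers $m_k$ are positive, and nondecreasing because $\ln F$ is concave.

Our scheme runs in stages $k=1,2,\dots$. During stage $k$,
$$X_n:=X_{n-1}+2^{-k}Y_n. \tag{4}$$
An *edge* is a segment joining adjacent points of the grid $2^{-k}\mathbb Z$. **Stage $k$ ends as soon as some edge has been traversed $2M_k$ times during that stage**, where $M_k=\lceil\gamma m_k/2\rceil$.

**Theorem I**

Let $F$ be regular, with $\limsup_{x\to\infty}x^{-1}\ln F(F(x))<C$. Then the above diminishing scheme, for any $c$ strictly between this upper limit and $C$, attains $F$.

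**Proof:**

Fix a large time $N$, and put
$$U=\max_{0\le s\le t\le N}\ \sum_{s<i\le t}(\gamma/\theta-\xi_i).$$
Let $\kappa=2\gamma(1-1/\theta)$. By Hoeffding's lemma, $e^{\kappa(\gamma/\theta-\xi_i)}$ has conditional mean at most 1 given the past. Hence
$$P(U>u)\le N^2e^{-\kappa u}. \tag{5}$$

During stage $k$, write $D_n=2^k|X_n-\lambda|$ for the distance measured in jumps. Let $W_k$ be its value at the start of the stage. Call the stage *blind* if $D_n>b$ at all its instants, including the first and last. We establish three properties, with $b=1$, $\beta=C$ and a constant $A$.

**(a)** At each instant $n\le N$ of stage $k$, $D_n\le W_k+b+1+U$. If the stage ends by time $N$ and is not blind, it ends with $D_n\le b+1+U$.

**(b)** At most $\theta m_k+A(W_k+U+1)$ of the first $N$ steps belong to stage $k$.

**(c)** Given the history at its start, the probability that stage $k$ is blind and ends by time $N$ is at most $2Ne^{-\beta m_k}$.

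For (a), note that $D$ changes by at most 1 per step, and that $D_i=D_{i-1}-\xi_i$ when $D_{i-1}>b$. If $s<n$ is the last earlier instant of the stage with $D_s\le b$, then $D_n\le D_{s+1}+U\le b+1+U$. If there is no such instant, then $D_n\le W_k+U$. At the end of a stage that is not blind, either such an $s$ exists or $D_n\le b$.

For (b), call the edge $(x,x+2^{-k}]$ containing $\lambda$ the target edge. A wrong answer takes the mechanism one edge further from the target edge. A correct answer either takes it one edge closer or makes it traverse the target edge. Summing over the first $t$ steps of the stage, within time $N$, gives
$$\gamma t/\theta-U\le\sum\xi_i\le 2M_k+W_k\le\gamma m_k+2+W_k .$$
This is (b), with $A=2\theta/\gamma$.

For (c), observe that a blind stage stays on one side of $\lambda$. It therefore follows a simple random walk that moves in a fixed direction with probability $p$. From any site, this walk ever reaches the site behind it with probability $q/p$. Among $2M_k$ traversals of an edge, $M_k$ go against the drift. By the strong Markov property, a given edge is traversed that often with probability at most $(q/p)^{M_k}\le e^{-Cm_k}$. At most $2N$ edges can be reached, which gives (c).

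We now deduce the theorem from (5), (a)–(c) and $c\theta^4<\beta$. All estimates are uniform in $\lambda$. Put $w=c^{-1}\ln F(N)$. Then $F(F(w))\le e^{cw}=F(N)$, so $F(w)\le N$. By (2), $(\ln N)^2=o(w)$.

Let $K$ be the largest index with $T_K\le N/\theta^2$, and $h$ the smallest index with $T_h\ge w/\theta^4$. From (2), (3) and the concavity of $\ln F$,
$$2^{K+1}>\frac{F(\theta N)}{F(0)},\qquad K=O(w),\qquad 2^{h-1}<\frac{F(w/\theta)}{F(0)}=O\!\left(\frac N{w^3}\right). \tag{6}$$
In particular $h=O(\ln N)$.

Call the run *good* if $U\le2cw/\kappa$ and fewer than $h$ blind stages have ended by time $N$. There are at most $N^h$ choices of $h$ stage indices up to $N$. For each choice, the corresponding $m_k$ sum to at least $T_h$. By (5) and successive use of (c), the run fails to be good with probability at most
$$N^2e^{-2cw}+(2N^2)^he^{-\beta w/\theta^4}.$$
The error never exceeds $N+1$. The factors $N+1$, $N^2$ and $(2N^2)^h$ are all $e^{o(w)}$, and $\beta/\theta^4>c$. So these runs contribute $o(e^{-cw})=o(1/F(N))$ to the mean error.

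On a good run, put $V=b+1+U=O(w)$. Initially $W_1+2V\le4V$. By (a), the quantity $W_k+2V$ at most doubles after a blind stage, and is at most $4V$ after any other stage. Thus every stage begun by time $N$ has
$$W_k+2V\le2^{h+1}V=O(N/w^2).$$
By (b) and (6), the number of steps up to time $N$ that belong to stages $1,\dots,K$ is at most
$$\theta T_K+K\cdot O(N/w^2)\le N/\theta+O(N/w)<N .$$
Step $N$ therefore belongs to a stage later than $K$. By (a), (6) and regularity,
$$|X_N-\lambda|\le2^{-K-1}\,O(N/w^2)=o\big(N/F(\theta N)\big)=o(1/F(N)).$$
This completes the proof. ∎

We next show that no use of memory, adaptivity or randomization improves the constant.

**Theorem II**

If a nearly diminishing scheme attains a regular rate $F$, then $\liminf_{x\to\infty}x^{-1}\ln F(F(x))\le C$.

**Proof:**

Under every target, the law of $X_n$ is absolutely continuous with respect to its law when the answers are fair coin tosses. The latter law has at most countably many atoms. We can therefore choose $\lambda_0\in[1/3,2/3]$ with $P_{\lambda_0}(X_n=\lambda_0)=0$ for all $n$. Under this target $X_n\to\lambda_0$ in probability, so almost surely there are infinitely many nonzero jumps.

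Put $\varepsilon_n=n^2/F(n-1)$. Let $S_n$ be the event that $X_n\ne X_{n-1}$ and that both points lie within $\varepsilon_n$ of $\lambda_0$. By Markov's inequality, the second condition fails with probability $O(n^{-2})$. By the Borel–Cantelli lemma, infinitely many $S_n$ occur almost surely, and so $\sum P_{\lambda_0}(S_n)=\infty$. In particular, $P_{\lambda_0}(S_n)\ge4/n^2$ for infinitely many $n$. Fix a large such $n$.

The answers for target 0 differ in law from those for $\lambda_0$ only at positions in $[0,\lambda_0)$. For target 1, they differ only in $[\lambda_0,1)$. One of these two intervals contains at most $n/2$ of $X_0,\dots,X_{n-1}$. Hence there is a $\lambda\in\{0,1\}$ such that, with $I_t$ indicating that $X_{t-1}$ lies in the corresponding interval,
$$P_{\lambda_0}\Big(S_n\ \text{ and }\ \sum_{t\le n}I_t\le n/2\Big)\ge2/n^2 .$$

The likelihood ratio of $\lambda$ to $\lambda_0$ on the first $n$ answers is $(q/p)^{\sum I_t\xi_t}$, where $\xi_t$ refers to the target $\lambda_0$. By the Azuma–Hoeffding inequality, $\sum I_t(\xi_t-\gamma)$ exceeds $n^{2/3}$ with probability less than $1/n^2$. Consequently
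$$P_\lambda(S_n)\ge n^{-2}(q/p)^{\gamma n/2+n^{2/3}}=e^{-Cn-o(n)}. \tag{7}$$

On $S_n$, condition (1) gives, for every $N\ge n$,
$$|X_N-\lambda_0|\le\varepsilon_n+2N(n+1)^B\varepsilon_n. \tag{8}$$
Fix $\theta>1$ and take $N=\lceil F(n/\theta)\rceil$. By (2), $N\ge n$ and the right side of (8) tends to zero. So $|X_N-\lambda|\ge1/6$ on $S_n$, and (7) gives $E_\lambda|X_N-\lambda|\ge e^{-Cn-o(n)}$. Since the scheme attains $F$,
$$F(F(n/\theta))\le F(N)\le e^{Cn+o(n)}$$
for infinitely many $n$. The lower limit is thus at most $C\theta$, for every $\theta>1$. ∎

In particular, no such scheme attains $e^{n^\alpha}$ for any $\alpha>0$. The proof also shows the price of being fast on typical runs.

**Corollary**

Let $R>0$. Suppose that a nearly diminishing scheme satisfies $|X_n-\lambda|\le e^{-Rn}$ eventually, with probability 1, for every $\lambda$. Then $\sup_\lambda E_\lambda|X_N-\lambda|\ge N^{-C/R-o(1)}$ along an infinite sequence of times $N$.

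**Proof:**

Repeat the argument for (7) and (8) with $\varepsilon_n=e^{-R(n-1)}$ and $N=\lfloor e^{Rn}/n^{B+1}\rfloor$. ∎

### II.1 Example

For each $c>0$ we construct a regular $H=H_c$ with $H(H(x))=e^{cx}$ for all large $x$. Theorems I and II then give:

> The rate $H_c$ is attainable with diminishing jumps if $c<C$, and is not attainable if $c>C$.

For the values $p=0.70,\ 0.85,\ 0.95$ used in [1], the thresholds are $C\approx0.169,\ 0.607,\ 1.325$.

Choose $x_0\ge1/c$ so large that $e^{cx}>2x$ for $x\ge x_0$, and that $s=\sqrt{ce^{cx_0}}>2$. Put
$$x_1=\frac{e^{cx_0}+sx_0}{1+s},\qquad x_{j+2}=e^{cx_j}\quad(j\ge0).$$
The $x_j$ increase to infinity. On $[x_0,x_1]$ let $H(x)=x_1+s(x-x_0)$, so that $H(x_1)=x_2$. Extend $H$ to the successive intervals $[x_j,x_{j+1}]$ by $H(y)=\exp(cH^{-1}(y))$. Then, for $x\ge x_0$,
$$H(H(x))=e^{cx},\qquad H'(H(x))=ce^{cx}/H'(x). \tag{9}$$
The choice of $s$ makes $H'$ continuous at $x_1$, and hence at every later $x_j$.

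We claim that $H$ is convex and $\ln H$ is concave. Both hold on $[x_0,x_1]$. Suppose they hold on $[x_0,x_j]$. There,
$$(\ln H)'\le\frac s{x_1}=\frac{c(1+s)}{s+cx_0}\le c .$$
So $H'(x)e^{-cx}=(\ln H)'(x)\,e^{\ln H(x)-cx}$ is nonincreasing, and (9) shows that $H$ is convex on $[x_1,x_{j+1}]$. On that interval $\ln H=cH^{-1}$ is concave. Continuity of $H'$ at $x_1$ completes the induction. On $[0,x_0]$, continue $\ln H$ along its tangent line.

For large $y$, (9) gives $\ln H(y)=cH(x)$ with $x=c^{-1}\ln y$. Convexity gives $H(x)\ge sx-O(1)$, so $H(y)$ is at least a constant times $y^s$. As $s>2$, convexity now gives $H'(x)/x\to\infty$. Therefore, for each $\theta>1$ and large $y$,
$$\ln H(\theta y)-\ln H(y)\ge H'(x)\ln\theta\ge cx=\ln y .$$
Thus $H$ is regular.

By (2), $H$ outgrows every polynomial. The identities $\ln H(y)=cH(c^{-1}\ln y)=cH^{-1}(y)$ then show that $\ln H(y)$ outgrows every power of $\ln y$ and is $y^{o(1)}$.

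## III. DIMINISHING JUMPS AND OPTIMIZATION

Now let $\lambda\in\mathbb R^d$, with $\|X_0-\lambda\|\le1$. We consider methods of the form
$$X_n:=X_{n-1}+a_nY_n, \tag{10}$$
where the step $a_n\ge0$ may depend on the answers received so far. Let $\xi_n$ be the component of $Y_n$ along the unit vector from $X_{n-1}$ to $\lambda$, and put $\xi_n=1$ if these points coincide. For a known $\gamma\in(0,1)$, a *$\gamma$-environment* is one in which
$$\|Y_n\|\le1,\qquad E[\xi_n\mid\text{past}]\ge\gamma .$$
We keep the notation $p=(1+\gamma)/2$, $q$ and $C$.

Suppose $f$ is convex and *sharp*, meaning $f(x)-f(\lambda)\ge\mu\|x-\lambda\|$. Suppose also that we observe unbiased stochastic subgradients $g_n$ with $\|g_n\|\le L$, where $L>\mu$. Then $Y_n=-g_n/L$ is a $\gamma$-environment with $\gamma=\mu/L$, and (10) is the stochastic subgradient method. Point location is the case $f(x)=\gamma|x-\lambda|$, $L=1$.

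We use two elementary facts. Write $r_n=\|X_n-\lambda\|$. From $r_n^2\le r_{n-1}^2-2a_nr_{n-1}\xi_n+a_n^2$ we get, for any $\zeta>0$,
$$r_n\le r_{n-1}-a_n(\xi_n-\zeta)\qquad\text{whenever } r_{n-1}>a_n/(2\zeta). \tag{11}$$
By convexity of the exponential, for $u\ge0$,
$$E[e^{-u\xi_n}\mid\text{past}]\le e^{-\psi(u)},\qquad \psi(u)=-\ln(pe^{-u}+qe^u). \tag{12}$$
The function $\psi$ is concave and vanishes at $0$ and at $u_0=\ln(p/q)$. Its maximum is
$$C'=\psi(u_0/2)=-\tfrac12\ln(1-\gamma^2).$$
Since $C=\sum_{j\ge1}\gamma^{2j}/(2j-1)$ and $C'=\sum_{j\ge1}\gamma^{2j}/(2j)$, we have $C/2\le C'<C$.

**Theorem III**

Let $F$ be regular. If $\limsup x^{-1}\ln F(F(x))<C'$, then a method (10) with nonincreasing steps has $E\,r_n=O(1/F(n))$, uniformly over all dimensions and all $\gamma$-environments. If $\liminf x^{-1}\ln F(F(x))>C$, then in no dimension does such a method have this guarantee, even on sharp convex problems.

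**Proof:**

For the second statement, take $f(x)=\gamma\|x-\lambda\|$. Let $Y_n$ be the unit vector towards $\lambda$, reversed with probability $q$. Restrict $\lambda$ to a unit segment centered at $X_0$, and treat $X_{n-1}=\lambda$ as in Section II. The iterates stay on the line through this segment, so Theorem II applies.

For the first statement, take $c$ strictly between the upper limit and $C'$. Choose $\zeta\in(0,\gamma/4)$ and $\theta\in(1,2)$ with $c\theta^4<\beta:=C'-\zeta u_0$. Use the stages (3)–(4) with a different stopping rule: **stage $k$ ends at the first $t\ge m_k$ for which the sum of its $t$ answers has norm at most $\zeta t$.**

The bound (5) still holds. So it suffices to verify (a)–(c) in the proof of Theorem I, now with $b=1/(2\zeta)$.

Property (a) follows as before from (11), since $\zeta\le\gamma/\theta$.

The sum of the answers in a stage is the displacement measured in jumps. By (a), its norm is at most $2W_k+b+1+U$ up to time $N$. So at most $m_k+(2W_k+b+1+U)/\zeta+1$ of the first $N$ steps belong to stage $k$. This gives (b).

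If a blind stage ends after $t$ steps, then (11) and the triangle inequality give $\sum(\xi_i-\zeta)\le\zeta t$. For fixed $t$, (12) with $u=u_0/2$ bounds the probability of this by $e^{-\beta t}$. Summing over $m_k\le t\le N$ gives (c). ∎

Now allow the step to grow, so that its logarithm performs a controlled random walk of the kind proposed in [1]. Divide time into blocks of $m=\lceil A_0/\gamma^2\rceil$ steps, and put $\ell=\gamma m$. The step $a$ is constant within each block and starts at $50/\ell$. **After each block, double $a$ if the sum of the block's answers has norm greater than $\ell/2$, and halve it otherwise.**

**Theorem IV**

For a sufficiently large absolute constant $A_0$, this rule satisfies
$$E\,r_n\le2\,(3/4)^{\lfloor n/m\rfloor}$$
for all $n$, in every $\gamma$-environment. Hence $X_n\to\lambda$ geometrically with probability 1. Moreover, for $\varepsilon,\delta\le1/2$, we have $P(r_n>\varepsilon)\le\delta$ after $O(\gamma^{-2}\ln\frac1{\varepsilon\delta})$ steps.

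**Proof:**

Condition on the history at the start of a block with step $a$. Let $z_t$ be the distance to $\lambda$ after $t$ steps of the block, divided by $a\ell$. Let $\ell v\ge0$ be the largest sum of $E[\xi_i\mid\text{past}]-\xi_i$ over a subinterval of the block. The maximal Azuma–Hoeffding inequality gives
$$P(v>x)\le2e^{-A_0x^2/8}. \tag{13}$$

Apply (11) with $\zeta=\gamma/4$, starting from the last instant, if any, at which the distance was at most $2a/\gamma$. For $A_0\ge600$ this yields
$$z_t\le\max\Big(z_0-\frac{3t}{4m},\ \frac1{200}\Big)+v. \tag{14}$$

Put $\Phi=a\max(1,50z_0)^2$, and let $\Phi'$ be the same quantity for the next block. Suppose first that $v\le1/200$, so that $z_m\le\max(z_0-0.745,\ 0.01)$.

(i) If the step is halved, then $z_m\ge z_0-1/2$, which forces $z_m\le0.01$. Thus $\Phi'=a/2\le\Phi/2$.

(ii) If the step is doubled, then $z_0+z_m>1/2$, which forces $z_0\ge0.49$ and $z_m\le z_0$. Thus $\Phi'\le2a(25z_0)^2=\Phi/2$.

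For arbitrary $v$, (14) gives $50z_t\le(1+50v)\max(1,50z_0)$. It follows that $\Phi'\le2(1+50v)^2\Phi$, and that the distance during the block is at most $(\ell/50)(1+50v)\Phi$.

By (13), a large $A_0$ ensures that $E[1+50v]\le2$ and $E[(1+50v)^2;\ v>1/200]\le1/8$. Hence $E\Phi'\le\frac34\Phi$. Initially $\Phi=50/\ell$, and the bound on $E\,r_n$ follows. The other assertions follow from Markov's inequality and the Borel–Cantelli lemma. ∎

## IV. JUMPS FIXED IN ADVANCE

Theorem II does not apply when accuracy is needed only at one announced time. This is the setting of geometric step decay [6,7,8], and we now determine the best that any predetermined schedule can do in it.

Fix $d$ and $\gamma$. Let $n(\varepsilon,\delta)$ be the least $n$ for which some deterministic steps $a_1,\dots,a_n\ge0$ in (10) give $P(r_n>\varepsilon)\le\delta$ in every $\gamma$-environment. The steps need not be monotone. Put
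$$\Lambda=\ln\frac1\varepsilon,\qquad J=\int_0^{u_0}\frac{\psi(u)}u\,du .$$

**Theorem V**

As $\varepsilon\to0$, uniformly in $0<\delta<q$,
$$n(\varepsilon,\delta)=(1+o(1))\,\frac{\Lambda\ln(\Lambda/\delta)}J .$$
The upper bound is achieved by a geometric sequence of steps. The lower bound holds already for point location on the line.

**Proof:**

Fix a small $\eta>0$. Implied constants depend only on $\eta$ and $\gamma$.

*Upper bound.* Put
$$\ell=\frac{\ln(\Lambda/\delta)}{J-3\eta u_0},\qquad a_k=\frac{e^{-k/\ell}}{\eta\ell}\quad(k\ge0),\qquad n=\Big\lceil\ell\ln\frac1{\eta\varepsilon}\Big\rceil .$$
Then $\sum_{k>n}a_k\le\varepsilon$. Let $j$ be the last $k\in[1,n]$ with $r_{k-1}\le a_k/(2\eta)$, or $j=0$ if there is none. For large $\ell$ we have $r_j\le\eta\ell a_j$, so (11) gives
$$r_n\le\eta\ell a_j-\sum_{j<k\le n}a_k(\xi_k-\eta).$$

For each fixed $j$, apply the exponential Markov inequality with parameter $t=u_0/a_j$, together with (12). Since $\psi(u)\le u$, we have $t\varepsilon\ge\sum_{k>n}\psi(ta_k)$. The right side above therefore exceeds $\varepsilon$ with probability at most
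$$\exp\Big(2\eta u_0\ell-\sum_{i\ge1}\psi(u_0e^{-i/\ell})\Big)=e^{-\ell(J-2\eta u_0)+O(1)},$$
where we compared a unimodal sum with its integral. There are $O(\ell\Lambda)$ values of $j$. So the failure probability is $O(\delta\ell e^{-\eta u_0\ell})$, which is at most $\delta$ for small $\varepsilon$.

*Lower bound.* Take the Environment of Section II with $\lambda=1$, and a schedule with failure probability at most $\delta$. Put $R_k=\varepsilon+\sum_{k<i\le n}a_i$. Success requires $r_k\le R_k$ for all $k$, so $R_0\ge1/2$. If $a_k>R_k$, one of the two possible moves at step $k$ is fatal, and failure has probability at least $q>\delta$. Hence $R_{k-1}\le2R_k$ for all $k$.

Let $K=\ln(\Lambda/\delta)/(1+4\eta)$, and suppose for a contradiction that $nJ\le(1-\eta)K\Lambda$. Put $\psi_+=\max(\psi,0)$ and $\Psi(t)=\sum_k\psi_+(ta_k)$. Then
$$\int_0^\infty\Psi(t)\,\frac{dt}t\le nJ. \tag{15}$$
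There is a constant $B_0$ such that
$$u+(2/\gamma)\,u\psi'(u)\le B_0\psi_+(u)\qquad(u\ge0). \tag{16}$$
Indeed, let $u_1<u_0$ solve $\psi'(u_1)=-\gamma/2$. The left side of (16) is nonpositive beyond $u_1$. Before $u_1$ it is at most $3u$, while $\psi(u)\ge u\psi(u_1)/u_1$.

Put $B_1=1+B_0+4/\gamma$. Call $t$ *weak* if $2B_1K<t\le\eta K/\varepsilon$ and $\Psi(t)\le K$. We show that each weak $t$ yields a window of steps in which the schedule may fail.

Put $v_k=ta_k$. Let $\sigma$ be the first index with $tR_\sigma\le\eta K$, and for $j\le\sigma$ let $\Delta_j=\sum_{j<k\le\sigma}v_k\psi'(v_k)$. By (16), $\Delta_j>-2\eta K$ implies $tR_j\le B_1K$. As $tR_0>B_1K$, there is a largest $\tau<\sigma$ with $\Delta_\tau\le-2\eta K$. Then $tR_\tau\le2tR_{\tau+1}\le2B_1K$, and so
$$\eta K<tR_{k-1}\le2B_1K\qquad(\tau<k\le\sigma). \tag{17}$$
Let $Z=\sum_{\tau<k\le\sigma}v_k\xi_k$. Since $r_k\ge r_{k-1}-a_k\xi_k$, the event $Z<-\eta K$ implies $r_\sigma>R_\sigma$, and hence failure.

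To estimate its probability, let $Q$ reweight each $\xi_k$ in the window by $e^{-v_k\xi_k+\psi(v_k)}$. Under $Q$, the sign $\xi_k$ has mean $\psi'(v_k)$ and variance $|\psi''(v_k)|$. The function $\chi(u)=\psi(u)-u\psi'(u)$ increases from 0 to $\ln(1/q)$. Treating the first step of the window separately,
$$\sum_{\tau<k\le\sigma}\chi(v_k)\le\ln(1/q)+\Psi(t)-\Delta_{\tau+1}\le(1+2\eta)K+O(1).$$
Also $u^2|\psi''(u)|=O(\chi(u))$, since both sides have order $u^2$ near zero and the left side is bounded. Thus under $Q$ the sum $Z$ has mean $\Delta_\tau$ and variance $O(K)$.

By Chebyshev's inequality, $Q(|Z-\Delta_\tau|<\eta K)\ge1/2$ for large $K$. On this event $Z<-\eta K$. Since $dP/dQ=\exp(Z-\Delta_\tau-\sum\chi(v_k))$, we obtain
$$P(Z<-\eta K)\ge e^{-(1+3\eta)K-O(1)}.$$

The permitted range of $\ln t$ has length $\Lambda-O(1)$. By (15), the weak values fill a part of it of measure at least $\eta\Lambda-O(1)$. We can therefore select $\Omega(\Lambda)$ weak values whose successive ratios are at least $2B_1/\eta$. By (17) their windows are disjoint, so the corresponding failure events are independent. Their probabilities sum to $\Omega(\delta e^{\eta K})\ge2\delta$. Failure thus has probability at least $1-e^{-2\delta}>\delta$, a contradiction.

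Letting $\eta\to0$ in both bounds proves the theorem. ∎

## V. CONCLUSIONS

We have answered Oommen's question on diminishing jumps for the mean error of the current position. They can be faster than any polynomial rate, but their limit is half-exponential. Among regular rates the threshold is $F(F(n))\approx e^{Cn}$, with $C=(p-\frac12)\ln\frac p{1-p}$. Every regular rate with a smaller exponent is attained by his own walk, on a grid refined by counting edge traversals.

For sharp optimization with a unique minimizer and bounded observations, the half-exponential limit persists in every dimension, and it disappears once the step may be doubled. The doubling rule also beats every predetermined schedule by a factor that grows without bound as the required accuracy increases.

Two questions remain. We do not know whether $H_c$ is attainable at exactly $c=C$. In dimensions two and higher, we have placed the threshold between $C'$ and $C$ but have not determined it.
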